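\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathcal S}
\newcommand{\tr}[1]{#1^{\sf T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\gr}{gr}

\title{Convex Tubes in Nonlinear Robust MPC Can Require\\ a State Dimension Proportional to the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tube-based model predictive control usually works with convex cross-sections. We determine what this restriction costs for continuous-time input-affine systems with bounded Lipschitz right-hand sides, and how far new coordinates and auxiliary states can remove the cost. For a time-invariant system in its given coordinates, the worst-case loss over convex constraints and additional additive inputs equals an explicit convexity defect of the min-max Hamiltonian. With auxiliary states obeying locally Lipschitz dynamics, convex tubes certify a finite-horizon problem if and only if a causal policy that is continuous in the disturbance solves it with positive margin. For a fixed margin and fixed bounds on the data, dimension $O(1+T)$ suffices on a horizon of length $T$, and this order is necessary in the worst case. For one polynomial system with four states, which is safe under zero control, every convex tube whose points all represent plant states needs dimension greater than $T/\pi-2$. For a family of time-varying systems with three states, a linear lower bound holds without that requirement. In contrast, if a Lipschitz state feedback solves the problem, one redundant state suffices, provided that the constraints are checked only on an invariant paraboloid. The lower bounds are topological. They also bound the order of locally Lipschitz pointing controllers that must recover from disturbance bursts stronger than the actuator.
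\end{abstract}

\section{Introduction}
\label{sec:intro}

A robust model predictive controller has to certify, at every sampling instant, that future feedback can keep an uncertain system within its constraints~\cite{Rawlings2009}. One way of doing so is to optimize over policies that depend on the whole disturbance history. Even for affine policies, the number of variables is then quadratic in the horizon~\cite{Goulart2006}. Tube-based model predictive control (MPC) avoids storing the history. It propagates one set per time instant, and these sets form a robust forward invariant tube (RFIT)~\cite{Langson2004}.

Most implementations use convex sets. For linear systems with convex constraints this has no effect on feasibility, because the convex hull of an invariant tube is invariant~\cite{Blanchini2008,Houska2024}. For nonlinear input-affine systems, Villanueva, Quirynen, Diehl, Chachuat and Houska~\cite{Villanueva2017}, building on~\cite{Villanueva2015}, introduced a min-max differential inequality for the support function of a convex tube. Their scheme needs no parameterization of the feedback law, and its size is linear in the horizon. They suggest that its precision is limited only by the accuracy with which the cross-sections are represented. Later schemes for nonlinear systems, based on convex restriction~\cite{Lee2020} or on difference-of-convex decompositions~\cite{Badalamenti2026}, also propagate convex sets.

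Convexity is, however, a restriction in its own right. Conditions are known under which reachable sets of nonlinear differential equations are convex~\cite{Reissig2007}, and under which policy optimization for nonlinear discrete-time systems is a convex problem~\cite{Kircher2019}. These results do not measure what convex tubes lose. Moreover, convexity depends on the coordinates, and practitioners often improve tubes by changing the model. Redundant states can sharpen differential inequalities considerably~\cite{Shen2017}, and tube MPC has been combined with Koopman liftings~\cite{Zhang2022}. Obstructions are known for liftings to \emph{linear} systems~\cite{Liu2025}, but the inequality of~\cite{Villanueva2017} accepts nonlinear ones. One may therefore hope that suitable coordinates and a fixed number of auxiliary states give both arbitrary precision and linear size in the horizon.

This paper shows that this hope fails in general, and identifies what can be achieved instead.
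\begin{enumerate}
\item[(i)] For a time-invariant system in its given coordinates, we compute the exact control authority that compensates for convexity, in the worst case over convex constraints and additional additive inputs (Theorem~\ref{thm:loss}).
\item[(ii)] If arbitrary locally Lipschitz lifts are allowed, convex tubes are exactly as powerful as continuous causal policies with a positive margin. At fixed margin and fixed bounds on the data, dimension $O(1+T)$ suffices (Theorem~\ref{thm:lift}).
\item[(iii)] Dimension proportional to $T$ is necessary in the worst case, whatever the shape of the convex cross-sections and whatever the feedback law (Theorem~\ref{thm:lower}). This is the main result.
\item[(iv)] For problems that a Lipschitz state feedback solves, one explicit redundant state suffices if the tube is intersected with an invariant paraboloid (Theorem~\ref{thm:one}).
\end{enumerate}

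The closest result to (iii) that we know of is due to Bhat and Bernstein~\cite{Bhat2000}. They show that continuous feedback, static or dynamic, cannot globally stabilize a rotational motion; see also~\cite{Mayhew2013}. That obstruction concerns all initial states of the plant and the controller. Here the initial state is fixed, continuous solutions exist for every horizon, and the question is how many states they need. Our argument rests on the classical fact that loops of bounded length carry homology up to a degree proportional to the length~\cite{Bott1958,Gromov1978}. The positive results use stable bridges, extremal aiming and control with a guide, all due to Krasovskii and Subbotin~\cite{Krasovskii1988}.

Sect.~\ref{sec:problem} formulates the problem. Sect.~\ref{sec:loss} treats the given coordinates, and Sect.~\ref{sec:lift} treats lifts. The lower bounds are presented in Sect.~\ref{sec:lower}, and the construction with one redundant state in Sect.~\ref{sec:one}. Sect.~\ref{sec:case} applies the obstruction to pointing control, and Sect.~\ref{sec:conclusion} concludes.

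\paragraph*{Notation and preliminaries}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\B$ or $\B^n$ for the closed unit ball, and $\Sp^{n-1}$ for the unit sphere in $\R^n$. For a compact convex set $Z$, the support function is $V[Z](c):=\max_{z\in Z}\tr cz$, and $\proj_Z$ is the nearest-point projection. The graph of a set-valued function $Y$ on $[0,T]$ is $\gr Y:=\{(t,x)\mid x\in Y(t)\}$, and openness of a graph is understood relative to $[0,T]\times\R^n$. Sets of bounded measurable signals on $[0,T]$ carry the $L^1$ metric. A map between signals is causal if, for every $t$, inputs that agree a.e.\ on $[0,t]$ give outputs that agree a.e.\ on $[0,t]$. A continuous map is null-homotopic if it can be deformed continuously into a constant map.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}
\label{eq:plant}
\dot x=f(t,x,w)+G(t,x)u=:g(t,x,u,w),\qquad x(0)=\hat x\in\R^{n_x},
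\end{equation}
on $[0,T]$, with measurable controls $u(t)\in U\subseteq\R^{n_u}$ and disturbances $w(t)\in W\subseteq\R^{n_w}$. Path and terminal constraints are written as $x(t)\in F(t)$.

\begin{assumption}
\label{ass:sets}
The sets $U$ and $W$ are nonempty, compact and convex. The set $\gr F$ is bounded and open.
\end{assumption}

\begin{assumption}
\label{ass:lip}
There are $M,L>0$ such that $|g|\le M$ and $|G|\le M$, and such that $f$ and $G$ are $L$-Lipschitz in all their arguments.
\end{assumption}

Since the constraints are bounded, a locally Lipschitz model can be made to satisfy Assumption~\ref{ass:lip} by a cut-off. For auxiliary systems we allow more. A system of the form~\eqref{eq:plant}, with compact convex input sets, is \emph{regular} if $[0,T]$ splits into finitely many intervals on whose closures $f$ and $G$ are continuous and locally Lipschitz in the state, uniformly in the other arguments. At a breakpoint we use the value from the right. The Hamiltonian of a regular system is
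\[
H(t,x,c):=\max_{\omega\in W}\tr cf(t,x,\omega)+\min_{\nu\in U}\tr cG(t,x)\nu .
\]

\begin{definition}
\label{def:rfit}
A set-valued function $Y$ with nonempty values and compact graph is a RFIT of a regular system if, for every $t_1$, every $x(t_1)\in Y(t_1)$ and every disturbance, some control keeps $x(t)\in Y(t)$ on $[t_1,T]$. It is convex if every $Y(t)$ is convex.
\end{definition}

This is the notion of a stable bridge~\cite{Krasovskii1988}. It includes every compact tube that is invariant under a feedback law, continuous or not, for which closed-loop solutions exist. Our lower bounds therefore do not depend on how the tube is verified. The verification proposed in~\cite{Villanueva2017} is the min-max differential inequality
\begin{equation}
\label{eq:DI}
\dot V[Y(t)](c)\ \ge\ \min_{\nu\in U}\,\max\big\{\tr cg(t,x,\nu,\omega)\ \big|\ x\in Y(t),\ \tr cx=V[Y(t)](c),\ \omega\in W\big\}.
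\end{equation}
The tubes constructed in Theorems~\ref{thm:lift} and~\ref{thm:one} satisfy~\eqref{eq:DI} for all $c$, at all but finitely many times.

A RFIT of~\eqref{eq:plant} is \emph{feasible} if $\hat x\in Y(0)$ and $Y(t)\subseteq F(t)$ for all $t$. We study feasibility only, since it is a prerequisite for optimizing any objective.

\section{Characterization of the Loss in the Given Coordinates}
\label{sec:loss}

We begin with a boundary condition for invariance. For $t<T$, $z\in Z(t)$ and a vector $c$, consider the requirement that there exist points $z(s)\in Z(s)$, $s>t$, with
\begin{equation}
\label{eq:normal}
|z(s)-z|=O(s-t),\qquad \liminf_{s\downarrow t}\frac{\tr c(z(s)-z)}{s-t}\ \ge\ H(t,z,c).
\end{equation}
The following lemma is a version of extremal aiming~\cite{Krasovskii1988}. Convexity makes the aiming direction a Lipschitz function of the state.

\begin{lemma}
\label{lem:aim}
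Consider a regular system.
\begin{enumerate}
\item[(a)] Every RFIT $Z$ satisfies~\eqref{eq:normal} for all $t<T$, $z\in Z(t)$ and $c$.
\item[(b)] Let $Z$ have compact graph and nonempty convex values, and let~\eqref{eq:normal} hold whenever $\tr cz=V[Z(t)](c)$. Then $Z$ is a RFIT. Moreover, for every $\epsilon>0$ there is a feedback law, measurable in time and locally Lipschitz in the state uniformly in time, under which every solution starting in $Z$ exists up to time $T$ and remains within distance $\epsilon$ of $Z(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aim}.
\end{proof}

In the rest of this section the plant is time-invariant, and $\Omega\subseteq\R^{n_x}$ is nonempty, bounded, open and convex. A \emph{test problem} consists of a horizon, an initial state, convex constraints $F(t)\subseteq\Omega$ with open graph, and piecewise constant nonempty compact convex sets $U_a(t),W_a(t)\subseteq\R^{n_x}$. With \emph{assistance} $\epsilon\ge0$, its dynamics are
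\[
\dot x=g(x,u,w)+u_a+w_a,\qquad u_a\in U_a(t)+\epsilon\B,\quad w_a\in W_a(t),
\]
where $u_a$ is an additional control and $w_a$ an additional disturbance. Stacking the inputs of the different time intervals makes this a regular system. Define
\begin{equation}
\label{eq:defect}
\Delta(\Omega):=\sup\Big\{H\Big(\sum_i\lambda_ix_i,c\Big)-\sum_i\lambda_iH(x_i,c)\Big\},
\end{equation}
where the supremum runs over unit vectors $c$ and over finite convex combinations of points $x_i\in\Omega$ for which all the numbers $\tr cx_i$ are equal.

\begin{theorem}
\label{thm:loss}
Let the plant be time-invariant and let Assumptions~\ref{ass:sets} and~\ref{ass:lip} hold. For $\epsilon\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] every test problem that has a feasible RFIT without assistance has a feasible convex RFIT with assistance $\epsilon$;
\item[(ii)] $\epsilon\ge\Delta(\Omega)$.
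\end{enumerate}
In particular, convex tubes lose nothing on any test problem if and only if, for every $c\ne0$, the function $H(\cdot,c)$ is convex on the intersection of $\Omega$ with every hyperplane orthogonal to $c$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:loss}.
\end{proof}

This is a worst-case statement. The extremal test problems use large additive inputs on short intervals, and the loss on a particular problem can be smaller.

\begin{remark}
Suppose that $g=f_0(x)+Bu+Ew$ on $\Omega$, with $f_0\in C^3$ and $n_x\ge2$. Then $\Delta(\Omega)=0$ exactly when $f_0(x)=b+Ax+(\tr ax)x$, that is, when $f_0$ is one of the classical projective vector fields. For such a field, $\tr cf_0$ is affine on hyperplanes orthogonal to $c$. Conversely, convexity for both $c$ and $-c$ forces $f_0''(x)[v,v]$ to be parallel to $v$, and hence of the form $2(\tr{a(x)}v)v$. Symmetry of the third derivatives then gives $\partial_la_l=0$, and $2\partial_la_i=\partial_ia_l$ for $i\ne l$, so $a$ is constant. Losslessness in the given coordinates is thus exceptional for this class.
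\end{remark}

\section{Convex Tubes in Lifted Coordinates}
\label{sec:lift}

This section allows the model to be rewritten before the tube is computed.

\begin{definition}
\label{def:lift}
A \emph{lift} of~\eqref{eq:plant} of dimension $N\ge1$ consists of:
\begin{enumerate}
\item a regular system $\dot\xi=\tilde f(t,\xi,w)+\tilde G(t,\xi)\nu$ in $\R^N$, with $\nu\in\tilde U$, $w\in W$ and initial state $\hat\xi$;
\item a set-valued function $D$ with closed graph and $\hat\xi\in D(0)$, which no solution can leave in forward time;
\item a continuous read-out $p:\gr D\to\R^{n_x}$ with $p(0,\hat\xi)=\hat x$, and a Borel map $\kappa:\gr D\times\tilde U\to U$ that is continuous in $(\xi,\nu)$.
\end{enumerate}
For every solution in $D$, the function $p(t,\xi(t))$ must solve the differential equation~\eqref{eq:plant} with the same $w$ and with $u=\kappa(t,\xi,\nu)$.
\end{definition}

\begin{definition}
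\label{def:cert}
A \emph{convex certificate} of dimension $N$ is a lift of dimension $N$ together with a convex RFIT $Z$ of the lifted system such that
\[
\hat\xi\in Z(0),\qquad p\big(t,Z(t)\cap D(t)\big)\subseteq F(t)\quad\text{for all }t\in[0,T].
\]
It is \emph{consistent} if $Z(t)\subseteq D(t)$ for all $t$, so that every point of the tube represents a plant state.
\end{definition}

The choice $D\equiv\R^N$ covers ordinary convex tubes, smooth time-varying changes of coordinates, input integrators, and filters or controller states driven by $x$ or $w$. In these cases every certificate is consistent. The read-out may be nonlinear and many-to-one, so the tube seen in the plant coordinates can be far from convex. A smaller $D$ expresses known relations among redundant states, as in~\cite{Shen2017}.

\begin{definition}
\label{def:policy}
A \emph{continuous policy with margin} $\delta\in(0,1]$ is a causal, $L^1$-continuous map $\alpha$ from signals $(w,d)$ with values in $W\times\delta\B$ to controls with values in $U$, such that every solution of
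\begin{equation}
\label{eq:margin}
\dot y=g(t,y,\alpha[w,d],w)+d,\qquad y(0)=\hat x,
\end{equation}
satisfies $y(t)+\delta\B\subseteq F(t)$ on $[0,T]$.
\end{definition}

Such a policy may use infinite-dimensional memory, and no modulus of continuity is prescribed.

\begin{theorem}
\label{thm:lift}
Let Assumptions~\ref{ass:sets} and~\ref{ass:lip} hold. The following are equivalent:
\begin{enumerate}
\item[(i)] there is a continuous policy with some margin $\delta>0$;
\item[(ii)] there is a convex certificate;
\item[(iii)] there is a consistent convex certificate.
\end{enumerate}
If (i) holds with margin $\delta$, then (iii) holds with a tube that satisfies~\eqref{eq:DI} for the lifted system and with
\begin{equation}
\label{eq:upper}
N\le C\,\delta^{-(n_w+1)}(1+T).
\end{equation}
The constant $C$ depends only on $M$, $L$, $U$, $W$ and the dimensions of the plant.
\end{theorem}
\begin{proof}
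See Appendix~\ref{app:lift}.
\end{proof}

\begin{remark}
The lift in the proof is built from the policy. Theorem~\ref{thm:lift} therefore describes what convex tubes can express, and does not give a synthesis algorithm. We do not claim that the power of $\delta$ is optimal.
\end{remark}

\begin{remark}
Continuous policies have connected reachable sets. No lift can therefore certify a problem in which the reachable set is forced to split.
\end{remark}

\section{Growth of the Dimension with the Prediction Horizon}
\label{sec:lower}

The lift behind~\eqref{eq:upper} stores a sampled disturbance history, which is what tubes were meant to avoid. This section shows that the resulting growth in $T$ cannot be improved. Fix $e\in\Sp^2$. In both examples, the right-hand side is multiplied by a smooth compactly supported cut-off equal to one on $4\B$. Assumption~\ref{ass:lip} then holds with constants independent of $T$.

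The first example is time-invariant and has state $(x,y)\in\R^3\times\R$:
\begin{equation}
\label{eq:exA}
\begin{aligned}
\dot x&=w\times x+(1-|x|^2)x, & |w|&\le1, & x(0)&=e,\\
\dot y&=-y+1-|x|^2+u, & |u|&\le\tfrac14, & y(0)&=0.
\end{aligned}
\end{equation}
Its constraints are $|x|<2$ and $|y|<\frac12$.

The second example describes recovery from an actuator outage. For an integer $k\ge1$, put $\tau=2\pi k$, $T=2\tau+2$ and $\chi(t)=\min\{1,\max\{0,t-\tau\}\}$, and consider
\begin{equation}
\label{eq:exB}
\dot x=\big((1-\chi)w+\chi u\big)\times x+(1-|x|^2)x,\qquad |w|\le1,\quad|u|\le2,\quad x(0)=e.
\end{equation}
Its constraints are $|x(t)|<2$ and $|x(T)-e|<\frac12$. All constraints in both examples are convex.

\begin{theorem}
\label{thm:lower}
Problem~\eqref{eq:exA}, for every $T>0$, and problem~\eqref{eq:exB}, for every $k\ge1$, have continuous policies with margin $1/10$. For~\eqref{eq:exA}, the zero control is such a policy. Nevertheless:
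\begin{enumerate}
\item[(a)] every consistent convex certificate for~\eqref{eq:exA} has dimension $N>T/\pi-2$;
\item[(b)] every convex certificate for~\eqref{eq:exB}, consistent or not, has dimension $N>T/(2\pi)$.
\end{enumerate}
Together with~\eqref{eq:upper}, this shows that the least dimension is $\Theta(T)$ in both cases as $T\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The proof uses a finite-dimensional family of disturbances. For $b=(b_1,\dots,b_k)\in(\B^3)^k$, let $w_b$ equal $b_j$ on $[2\pi(j-1),2\pi j)$ and vanish from time $2\pi k$ on. Let $\Phi_k(b)\in\Sp^2$ be the value at time $2\pi k$ of the solution of $\dot x=w_b\times x$, $x(0)=e$.

\begin{lemma}
\label{lem:top}
Let $\Xi:(\B^3)^k\to\R^N$ be continuous with image $X$, and let $\varphi:X\to\Sp^2$ be continuous with $\varphi\circ\Xi=\Phi_k$. If $\varphi$ is null-homotopic, then $N\ge2k+1$.
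\end{lemma}
\begin{proof}
See Appendix~\ref{app:top}.
\end{proof}

Here $\Xi(b)$ is the lifted state produced by $w_b$. When all $|b_j|=1$, the plant makes $k$ full turns and returns to $e$, but the lifted state has to retain $2k$ dimensions of information about the axes. In~\eqref{eq:exA}, the null-homotopy comes from contracting a convex cross-section, whose read-out must avoid $x=0$. In~\eqref{eq:exB}, it comes from the recovery motion.

\begin{remark}
A discretization that stores one vector of the lifted space, such as the center of an ellipsoid, on each of $\Theta(T)$ intervals needs at least of order $T^2$ variables under the conditions of Theorem~\ref{thm:lower}. Also, no lift of fixed dimension gives consistent convex certificates for~\eqref{eq:exA} on all horizons. Lifts with discontinuous state resets are outside Definition~\ref{def:lift} and are not excluded.
\end{remark}

\section{Robust Tubes with One Redundant State}
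\label{sec:one}

The two examples differ in an essential way. In~\eqref{eq:exA} only the certificate needs memory, and this need disappears once consistency is dropped. Consider the lift
\begin{equation}
\label{eq:parab}
\dot x=g(t,x,u,w),\qquad \dot z=2\tr xg(t,x,u,w),\qquad \hat\xi=(\hat x,|\hat x|^2),
\end{equation}
with $D=\{(x,z)\mid z=|x|^2\}$, read-out $x$, and the original control. It is input-affine and depends neither on the constraints nor on a feedback law. The paraboloid is the lifting map familiar from computational geometry~\cite{Edelsbrunner1986}.

We say that a \emph{Lipschitz state feedback solves the problem} if there is $\mu:[0,T]\times\R^{n_x}\to U$, measurable in $t$ and locally Lipschitz in $x$ uniformly in $t$, such that the graphs of all closed-loop trajectories from $\hat x$ lie in one compact subset of $\gr F$.

\begin{theorem}
\label{thm:one}
Let Assumptions~\ref{ass:sets} and~\ref{ass:lip} hold. The lift~\eqref{eq:parab} has a convex certificate if and only if a Lipschitz state feedback solves the problem. In that case the tube can be chosen with smooth, positively curved cross-sections, and such that~\eqref{eq:DI} holds strictly for the lifted system, for all $t$ and all $c\neq0$.
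\end{theorem}
\begin{proof}
See Appendix~\ref{app:one}.
\end{proof}

Thus~\eqref{eq:exA} has a five-dimensional certificate for every horizon, although its consistent certificates need more than $T/\pi-2$ dimensions. The inequality of~\cite{Villanueva2017} is used here without change. The only difference is that constraints are imposed on a section of the tube. The theorem does not bound the complexity of the cross-sections, which encode a barrier function and need not be ellipsoids.

\section{Case Study: Pointing Control}
\label{sec:case}

Lemma~\ref{lem:top} also restricts controllers that are designed without tubes. Consider the pointing kinematics on $\Sp^2$, with an actuator that is always available:
\[
\dot x=(u+w)\times x,\qquad x(0)=e,\qquad |u|\le1,\quad|w|\le2.
\]
A controller of order $m$ has the form $\dot z=a(t,x,z)$, $u=\mu(t,x,z)$, with a fixed initial state $z(0)\in\R^m$. We assume that $a$ and $\mu$ are continuous and locally Lipschitz in $(x,z)$, locally uniformly in $t$, and that closed-loop solutions from the initial state exist for all time.

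\begin{corollary}
\label{cor:order}
For every such controller and every $T\ge\pi(m+4)$, there is a disturbance that vanishes after time $\pi(m+4)$ and gives $x(T)=-e$.
\end{corollary}
\begin{proof}
Put $k=\lfloor m/2\rfloor+2$, so that $2\pi k\le\pi(m+4)$ and $m+3<2k+1$. On $[0,2\pi k]$, solve $\dot x=w_b\times x$ together with the controller equation, and put $w=w_b-u$. Put $w=0$ afterwards. This is a closed-loop solution for an admissible disturbance, so it does not blow up. The state $\Xi(b)=(x,z)(2\pi k)\in\R^{m+3}$ is continuous in $b$, and its $x$-component is $\Phi_k(b)$. The undisturbed closed-loop flow deforms the $x$-component, as a map on the image of $\Xi$, into the map giving $x(T)$. If the latter omitted $-e$, it would be null-homotopic, contrary to Lemma~\ref{lem:top}.
\end{proof}

The quiet period before time $T$ may be arbitrarily long. Convergence to an asymptotically stable equilibrium is uniform on compact subsets of its region of attraction, and the image of $\Xi$ is compact. Hence no time-invariant controller of this type and of finite order has an asymptotically stable equilibrium with $x=e$ to which the closed loop returns after every finite burst.

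This phenomenon differs from the obstruction in~\cite{Bhat2000}, which applies equally to the circle. For $\dot\theta=u+w$ on the circle, with the same input bounds, the single state $\dot z=6\sin(\theta-z)$, $z(0)=\theta(0)$, stays within $\pi/6$ of the unwound angle. The controller can then recover that angle and drive it to zero after a burst of any length.

\section{Conclusions}
\label{sec:conclusion}

For input-affine systems with bounded Lipschitz data, convex tubes in lifted coordinates certify exactly the problems that continuous causal policies solve with positive margin. At a fixed margin, the required dimension grows at most linearly with the horizon, and in the worst case it does grow linearly. Refining the set parameterization cannot remove this growth. When a Lipschitz state feedback exists, it can be avoided by adding one redundant state and checking the constraints on a section of the tube. In the given coordinates of a time-invariant plant, the worst-case loss on test problems is the defect~\eqref{eq:defect}. We leave open how well simple shapes, such as ellipsoids, perform in the lift~\eqref{eq:parab}.

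\appendix

\section{Proof of Lemma~\ref{lem:aim}}
\label{app:aim}

For (a), apply Definition~\ref{def:rfit} with a constant disturbance that maximizes $\tr cf(t,z,\cdot)$. The resulting trajectory satisfies~\eqref{eq:normal}. We prove (b) in three steps.

\paragraph*{S1: The feedback law.}
Put $c(t,x)=x-\proj_{Z(t)}x$, which is $1$-Lipschitz in $x$. We claim that $c(s,x')\to c(t,x)$ as $s\downarrow t$ and $x'\to x$. Let $z=\proj_{Z(t)}x$, and take points $z(s)\to z$ from~\eqref{eq:normal}. Every cluster point of $\proj_{Z(s)}x'$ belongs to $Z(t)$, and its distance from $x$ is at most $\lim|x'-z(s)|=|x-z|$. It therefore equals $z$, which proves the claim. In particular, $c$ is measurable in $t$.

Choose $R>0$ with $U\subseteq R\B$, and for $K>0$ define
\[
\mu(t,x)=\proj_U\big(-K\tr{G(t,x)}c(t,x)\big).
\]
This law has the stated regularity. The variational inequality for the projection gives, for all $\nu\in U$,
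\[
\tr{c(t,x)}G(t,x)(\mu-\nu)\le\tr\mu(\nu-\mu)/K\le R^2/(4K).
\]
Closed-loop solutions therefore satisfy $\tr c\dot x\le H(t,x,c)+R^2/(4K)$ a.e., where $c=c(t,x(t))$.

\paragraph*{S2: The distance to the tube.}
The function $\rho(t)=\dist(x(t),Z(t))^2$ is lower semicontinuous, because $\gr Z$ is compact. Let $\Lambda$ be a Lipschitz constant of the right-hand side, with respect to the state, on a ball containing all the sets $Z(t)+\B$. Fix $t<T$ with $\rho(t)\le1$, and put $z=\proj_{Z(t)}x(t)$ and $c=x(t)-z$. Then $\tr cz=V[Z(t)](c)$. Expanding $\rho(s)\le|x(s)-z(s)|^2$ and using S1 and~\eqref{eq:normal}, we obtain
\begin{equation}
\label{eq:dini}
\limsup_{s\downarrow t}\frac{\rho(s)-\rho(t)}{s-t}\le2\big(H(t,x(t),c)-H(t,z,c)\big)+\frac{R^2}{2K}\le2\Lambda\rho(t)+\frac{R^2}{2K}.
\end{equation}
Suppose that $\rho(t_1)=0$, and let $\dot\psi=2\Lambda\psi+R^2/K$ with $\psi(t_1)=0$. For large $K$, independent of $t_1$, we have $\psi\le\min\{1,\epsilon^2\}$ on $[t_1,T]$. Let $t^*$ be the supremum of the times up to which the solution exists and $\rho\le\psi$. The solution is bounded, so it extends to $t^*$, and lower semicontinuity gives $\rho(t^*)\le\psi(t^*)$. If $t^*<T$, then~\eqref{eq:dini} extends the inequality beyond $t^*$. Hence $\rho\le\epsilon^2$ on $[t_1,T]$.

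\paragraph*{S3: Exact invariance.}
Fix the initial point and the disturbance, and let $K\to\infty$. Along a subsequence, the trajectories converge uniformly and the controls converge weakly-$*$. Since the system is affine in the control and $U$ is convex and compact, the limit is an admissible solution. It lies in $Z$. \qed

\section{Proof of Theorem~\ref{thm:loss}}
\label{app:loss}

\paragraph*{S1: Sufficiency.}
Let $Y$ be a feasible RFIT without assistance, and put $Z(t)=\conv Y(t)\subseteq F(t)$. By Carath\'eodory's theorem, $\gr Z$ is compact. With assistance $\epsilon$, the Hamiltonian is
\[
H_\epsilon(t,x,c)=H(x,c)+V[W_a(t)](c)-V[U_a(t)](-c)-\epsilon|c|.
\]
Let $z\in Z(t)$ satisfy $\tr cz=V[Z(t)](c)$, and write $z=\sum_i\lambda_ix_i$ with $x_i\in Y(t)$ and $\lambda_i>0$. All the numbers $\tr cx_i$ are equal. Take points $x_i(s)\in Y(s)$ from Lemma~\ref{lem:aim}(a), and put $z(s)=\sum_i\lambda_ix_i(s)$. The lower limit in~\eqref{eq:normal} is at least $\sum_i\lambda_iH_0(t,x_i,c)$. If $\epsilon\ge\Delta(\Omega)$, this is at least $H_\epsilon(t,z,c)$. By Lemma~\ref{lem:aim}(b), $Z$ is a RFIT with assistance $\epsilon$.

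\paragraph*{S2: A test problem.}
Let $\epsilon<\Delta(\Omega)$. Choose $\gamma>0$ and a configuration in~\eqref{eq:defect}, with barycenter $\bar x$, whose value exceeds $\epsilon+3\gamma$. Minimize $\sum_i\lambda_iH(x_i,c)$ over the weights with barycenter $\bar x$, and take an extreme minimizer. Its support is affinely independent, so we may assume that the $x_i$ are the vertices of a simplex $S$. Let $\ell$ be an affine function on $\R^{n_x}$ with $\ell(x_i)=H(x_i,c)$. Then
\begin{equation}
\label{eq:gap}
H(\bar x,c)>\ell(\bar x)+\epsilon+3\gamma.
\end{equation}
In barycentric coordinates $\theta_i$ on $S$, put $\psi=a(1-\sum_i\theta_i^2)$. This function is concave and nonnegative, and it vanishes only at the vertices. Choose $a>0$ so small that the compact convex set
\[
P=\{s-\beta c\mid s\in S,\ 0\le\beta\le\psi(s)\}
\]
lies in $\Omega$. For small $\tau>0$, put $\sigma=\tau^2$, $T=2\sigma+\tau$ and $\hat x=\bar x$. Let $W_a=(S-\bar x)/\sigma$ on $[0,\sigma)$, and let $U_a=\{-\beta c/\sigma\mid0\le\beta\le a\}$ on $[\sigma,2\sigma)$. At all other times these sets are $\{0\}$. Let $F(t)=\Omega$, except that
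\[
F(2\sigma)=\{x\mid\dist(x,P)<3M\sigma\},\qquad
F(T)=\{x\in\Omega\mid\tr c(x-\bar x)<\tau(\ell(x)+2\gamma)\}.
\]
All constants below are independent of $\tau$.

\paragraph*{S3: There is a feasible RFIT without assistance.}
Use any fixed $u$ up to time $2\sigma$. At time $\sigma$, the point $s=\bar x+\int_0^\sigma w_a\,dt\in S$ is known. Apply $u_a=-\psi(s)c/\sigma$ on $[\sigma,2\sigma)$. Then $x(2\sigma)$ is within $2M\sigma$ of $q=s-\psi(s)c$. Afterwards, apply a constant control that minimizes $\tr cG(q)\nu$. This gives
\[
\tr c(x(T)-\bar x)\le-\psi(s)+\tau H(q,c)+O(\tau^2).
\]
The continuous function $s\mapsto H(q,c)-\ell(q)$ vanishes wherever $\psi$ does. By compactness, it is at most $\gamma+C\psi(s)$ for some $C>0$. For $\tau\le1/C$ we obtain
\[
\tr c(x(T)-\bar x)\le\tau\big(\ell(x(T))+\gamma\big)+O(\tau^2).
\]
The trajectories stay within $O(\tau)$ of $P$. For small $\tau$, all constraints therefore hold with uniform slack.

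The policy just described is causal. From any point that it reaches, and for any future disturbance, continuing the policy keeps the state in its reachable tube. By the compactness argument in S3 of Appendix~\ref{app:aim}, the closure of this tube has the same property. Velocities are bounded, so closing the graph only closes each cross-section. The closure is thus a feasible RFIT.

\paragraph*{S4: There is no feasible convex RFIT with assistance $\epsilon$.}
Suppose that $Z$ is one. With $w_a=(x_i-\bar x)/\sigma$ on $[0,\sigma)$, Definition~\ref{def:rfit} gives a point $x_i-\beta c+O(\sigma)$ in $Z(2\sigma)$, for some $\beta\ge0$. This point is within $3M\sigma$ of some $s-\beta'c\in P$. Since $s-x_i$ is orthogonal to $c$, both $|s-x_i|$ and $|\beta-\beta'|$ are $O(\sigma)$. As $\psi$ is Lipschitz and $\psi(x_i)=0$, it follows that $\beta=O(\sigma)$.

Hence $Z(2\sigma)$ contains a point within $O(\sigma)$ of each $x_i$. By convexity, it contains a point within $O(\sigma)$ of $\bar x$. Start there, with a constant disturbance that maximizes $\tr cf(\bar x,\cdot)$. For every control, \eqref{eq:gap} gives
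\[
\tr c(x(T)-\bar x)\ge\tau\big(H(\bar x,c)-\epsilon\big)-O(\tau^2)\ge\tau\big(\ell(x(T))+3\gamma\big)-O(\tau^2).
\]
For small $\tau$ this violates the terminal constraint. \qed

\section{Proof of Theorem~\ref{thm:lift}}
\label{app:lift}

Clearly (iii) implies (ii). Step S1 shows that (ii) implies (i), and steps S2--S4 show that (i) implies (iii).

\paragraph*{S1: From a certificate to a policy.}
The compact sets $\{(t,\xi)\in\gr D\mid\dist(\xi,Z(t))\le\epsilon\}$ decrease to $\gr(Z\cap D)$ as $\epsilon\downarrow0$. For small $\epsilon$, the map $(t,\xi)\mapsto(t,p(t,\xi))$ therefore sends such a set to a compact subset of the open set $\gr F$. Let $\mu$ be the feedback law of Lemma~\ref{lem:aim} for this $\epsilon$, and let $\xi[w]$ be the closed-loop solution from $\hat\xi$. It lies in $D$ and is causal in $w$. By Gronwall's inequality, it depends continuously on $w\in L^1$ in the uniform norm. Put
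\[
\alpha[w,d](t)=\kappa\big(t,\xi[w](t),\mu(t,\xi[w](t))\big).
\]
This map is causal, and it is continuous by dominated convergence. For $d=0$, the solution of~\eqref{eq:margin} is $p(t,\xi[w](t))$. The control does not depend on $d$, so Gronwall's inequality gives a margin $\delta>0$.

\paragraph*{S2: The lift.}
Let $\alpha$ have margin $\delta$. Constants $C_i$ and $O(\cdot)$ terms depend only on $M$, $L$ and $U$. For a step $h\le1$, to be fixed in S4, put $K=\lceil T/h\rceil$, $t_j=jh$ and $s_j(t)=\min\{h,\max\{0,t-t_j\}\}$.

Choose an $h/2$-net $\omega_1,\dots,\omega_m$ of $W$, with $m$ at most a constant depending on $W$ times $h^{-n_w}$. Let $\Lambda_m\subseteq\R^m$ be the probability simplex, and let $\theta:W\to\Lambda_m$ have components proportional to $\max\{h-|\omega-\omega_i|,0\}$. Then $\theta$ is continuous, and $\theta_i(\omega)>0$ implies $|\omega-\omega_i|<h$.

The lifted state consists of blocks $\xi_j=(\lambda_j,r_j)\in\R^m\times\R^{n_x}$, $0\le j<K$, and $\hat\xi=0$. Suppose for now that smooth $U$-valued functions $u_j(\xi_0,\dots,\xi_{j-1})$ are given. Starting from $x_0=\hat x$, define
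\[
G_j=G(t_j,x_j),\qquad E_j=\big[f(t_j,x_j,\omega_1)\ \cdots\ f(t_j,x_j,\omega_m)\big],\qquad
x_{j+1}=x_j+hG_ju_j+E_j\lambda_j+r_j.
\]
The quantities $x_j$, $G_j$ and $E_j$ are locally Lipschitz functions of the blocks preceding $\xi_j$. On the $j$-th time interval, all blocks other than $\xi_j$ are constant, $\kappa=u_j$, and
\begin{align*}
p(t,\xi)&=x_j+(t-t_j)G_ju_j+E_j\lambda_j+r_j,\\
\dot\lambda_j&=\theta(w),\\
\dot r_j&=g\big(t,p(t,\xi),u_j,w\big)-G_ju_j-E_j\theta(w).
\end{align*}
This is a regular system with $\tilde G=0$. By construction, $p(t,\xi(t))$ solves the plant equation on each interval.

By Assumption~\ref{ass:lip}, there is $C_1$ such that $|\dot r_j|\le C_1h$ whenever $|p-x_j|\le(2M+1)h$. Assume that $C_1h\le1$, and put
\[
Q=\Lambda_m\times C_1h\,\B,\qquad Z(t)=D(t)=\prod_{j=0}^{K-1}s_j(t)\,Q.
\]
Let $t$ lie in the $j$-th interval and $\xi\in Z(t)$. Then $(t-t_j)G_ju_j+E_j\lambda_j$ is $t-t_j$ times a convex combination of values of $g$, so $|p-x_j|\le(M+1)h$. Along a solution from this point, $p$ moves by at most $Mh$ in the rest of the interval. Hence $\dot\xi_j\in Q$ there, and $Z$ is invariant because $Q$ is convex. The same inclusion gives~\eqref{eq:DI}, since $\dot V[Z(t)](c)=V[Q](c_j)$ inside the interval. The read-out is continuous on $\gr Z$, because $\xi_j=0$ on $Z(t_j)$.

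\paragraph*{S3: The controls.}
We construct the $u_j$ inductively, using a solution of~\eqref{eq:margin} as a guide. Let $u_0\in U$ be arbitrary. Given $(\xi_0,\dots,\xi_{j-1})\in(hQ)^j$, define signals $(\bar w,d)$ as follows. On $[t_i,t_{i+1})$, $i<j$, the signal $\bar w$ takes the values $\omega_1,\dots,\omega_m$ in turn, for durations given by the components of $\lambda_i$, and $d=e_i/h$. From $t_j$ on, put $(\bar w,d)=(\omega_1,0)$. Let $y$ be the solution of~\eqref{eq:margin} for these signals. The errors $e_i$ are defined by
\begin{equation}
\label{eq:error}
e_i=x_i+hG_iu_i-y(t_i)-hG_0u_0.
\end{equation}
By causality, $e_i$ depends only on the blocks preceding $\xi_i$, and $e_0=0$.

The induction hypothesis is that $e_0,\dots,e_j$ are continuous and bounded in norm by $\delta h$. If $j+1<K$, the signals determined by $(\xi_0,\dots,\xi_j)$ are then admissible, and they depend continuously on these blocks in $L^1$. Hence
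\[
\bar u_{j+1}=\frac1h\int_{t_j}^{t_{j+1}}\alpha[\bar w,d](t)\,dt\ \in U
\]
is continuous on $(hQ)^{j+1}$. Compose it with the projection onto this set and mollify. This gives a smooth $U$-valued function $u_{j+1}$ with $|u_{j+1}-\bar u_{j+1}|\le h$ on $(hQ)^{j+1}$. The error $e_{j+1}$ is then continuous.

Since $|e_j|\le h$, equation~\eqref{eq:error} gives $|y(t)-x_j|=O(h)$ on the $j$-th interval. Therefore
\[
y(t_{j+1})=y(t_j)+E_j\lambda_j+hG_j\bar u_{j+1}+e_j+O(h^2).
\]
Substituting this and the formula for $x_{j+1}$ into~\eqref{eq:error} yields
\[
e_{j+1}=r_j+h\big(G_{j+1}u_{j+1}-G_j\bar u_{j+1}\big)+O(h^2).
\]
Here $|r_j|\le C_1h^2$ and $|G_{j+1}-G_j|=O(h)$. Thus $|e_{j+1}|\le C_2h^2$, with $C_2$ independent of $j$. The induction closes if $C_2h\le\delta$.

\paragraph*{S4: The constraints.}
Let $t$ lie in the $j$-th interval and $\xi\in Z(t)$. Let $y$ be the guide determined by $\xi_0,\dots,\xi_{j-1}$. Both $p(t,\xi)$ and $y(t)$ are within $O(h)$ of $x_j$, so $|p(t,\xi)-y(t)|\le C_3h$. Take $h=\delta/\max\{1,C_1,C_2,C_3\}$. Then $p(t,\xi)\in y(t)+\delta\B\subseteq F(t)$. The certificate is consistent, and its dimension $N=(m+n_x)K$ satisfies~\eqref{eq:upper}. \qed

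\section{Proof of Lemma~\ref{lem:top}}
\label{app:top}

We use \v Cech cohomology $\check H^*$ of compact metric pairs, with integer coefficients, and the following standard facts~\cite{Spanier1966}. This theory is homotopy invariant, has natural long exact sequences and cup products, and agrees with singular cohomology on finite CW pairs. A compact set $A\subseteq\R^N$ has $\check H^i(A)=0$ for $i\ge N$. Finally, fiber bundles over compact manifolds have the homotopy lifting property.

\paragraph*{S1: Passing to quaternions.}
Identify $\R^3$ with the imaginary quaternions and $\Sp^3$ with the unit quaternions. The Hopf bundle is $\eta:\Sp^3\to\Sp^2$, $\eta(q)=qeq^{-1}$. Its fiber over $e$ is the circle $C=\{\exp(\vartheta e)\mid\vartheta\in\R\}$, which contains $\pm1$.

The flow of $\dot x=b_j\times x$ over time $2\pi$ is conjugation by $q(b_j)=\exp(\pi b_j)$. The map $q$ sends $\Sp^2$ to $-1$, and it maps the open unit ball homeomorphically onto $\Sp^3\setminus\{-1\}$. Put
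\[
P=(\B^3)^k,\qquad\Sigma=(\Sp^2)^k,\qquad A=\Xi(\Sigma),\qquad Q(b)=q(b_k)\cdots q(b_1).
\]
Then $\Phi_k=\eta\circ Q$ and $Q=(-1)^k$ on $\Sigma$. In particular, $\varphi=e$ on $A$.

Lift a homotopy from a constant map to $\varphi$, starting with a constant lift. This gives a null-homotopic map $\hat\varphi:X\to\Sp^3$ with $\eta\circ\hat\varphi=\varphi$, and hence $\hat\varphi(A)\subseteq C$. Both $\hat\varphi\circ\Xi$ and $Q$ are lifts of $\Phi_k$. Since $P$ is contractible,
\[
\hat\varphi(\Xi(b))=Q(b)\exp(\vartheta(b)e)
\]
for a continuous real function $\vartheta$. Scaling $\vartheta$ to zero shows that $\hat\varphi\circ\Xi$ and $Q$ are homotopic as maps of pairs $(P,\Sigma)\to(\Sp^3,C)$.

\paragraph*{S2: A class of degree two.}
Since $C$ is a circle, the map $\check H^3(\Sp^3,C)\to\check H^3(\Sp^3)\cong\mathbb Z$ is an isomorphism. Let $\gamma$ generate $\check H^3(\Sp^3,C)$, and consider the exact sequence
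\[
\check H^2(A)\xrightarrow{\ \partial\ }\check H^3(X,A)\longrightarrow\check H^3(X).
\]
The class $\hat\varphi^*\gamma$ maps to zero, because $\hat\varphi:X\to\Sp^3$ is null-homotopic. Hence $\hat\varphi^*\gamma=\partial\beta$ for some $\beta\in\check H^2(A)$. By naturality and S1,
\[
\partial(\Xi^*\beta)=Q^*\gamma\quad\text{in }\check H^3(P,\Sigma).
\]
Restrict this identity to the copy of $(\B^3,\Sp^2)$ in which $b_j$ varies and the other $b_i$ are fixed unit vectors. On this copy $Q=\pm q$, so $Q^*\gamma$ restricts to a generator of $\check H^3(\B^3,\Sp^2)$. The connecting map $\check H^2(\Sp^2)\to\check H^3(\B^3,\Sp^2)$ is an isomorphism. Thus $\Xi^*\beta$ restricts to a generator on every factor of $\Sigma$.

\paragraph*{S3: Its $k$-th power.}
By the K\"unneth formula, $\Xi^*\beta=a_1+\dots+a_k$, where $a_j$ is the pull-back of a generator of the second cohomology of the $j$-th factor. These classes commute and satisfy $a_j^2=0$. Consequently
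\[
\Xi^*(\beta^k)=k!\,a_1\cdots a_k\neq0.
\]
So $\check H^{2k}(A)\ne0$. Since $A$ is a compact subset of $\R^N$, we conclude that $2k<N$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\paragraph*{S1: Policies with margin $\delta=1/10$.}
In either example, let $d_x$ be the part of $d$ that acts on $x$, and put $s=1-|x|^2$. Then $\dot s=-2|x|^2s-2\tr xd_x$. When $|s|=2\delta$ we have $|x|>1/2$, so $\dot s$ and $s$ have opposite signs. Hence $|s|\le2\delta$ at all times, which gives $0.89\le|x|\le1.1$. In~\eqref{eq:exA} with $u=0$, it follows that $|y|\le3\delta$. This proves the claimed margin for~\eqref{eq:exA}.

In~\eqref{eq:exB}, the direction $v=x/|x|$ obeys
\[
\dot v=\big((1-\chi)w+\chi u+\zeta\big)\times v,\qquad\zeta=(v\times d)/|x|,\qquad|\zeta|\le1/8.
\]
Apply $u=0$ up to time $T/2=\tau+1$, and record $a=(1-\chi)w+\zeta$. Afterwards $\chi=1$, and we apply $u(t)=-a(T-t)-\zeta(t)$, whose norm is at most $5/4$. Then $v(t)=v(T-t)$, so $v(T)=e$ and $|x(T)-e|\le0.11$. This policy is causal, it is $L^1$-continuous by Gronwall's inequality, and it has margin $1/10$.

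\paragraph*{S2: Part (a).}
Put $k=\lfloor(T-2)/(2\pi)\rfloor$. If $k\le0$, the claim follows from $N\ge1$. Otherwise let $\tau=2\pi k$, and let $p_x$ denote the $x$-component of $p(\tau,\cdot)$.

We first show that $p_x$ does not vanish on $Z(\tau)$. If it did, Definition~\ref{def:rfit} would give a lifted solution in $Z\subseteq D$ starting at a zero of $p_x$. Its read-out would be a solution of~\eqref{eq:exA} that satisfies the constraints and has $x\equiv0$ on $[\tau,T]$. But then $\dot y\ge-y+3/4$ and $y(\tau)>-1/2$, so
\[
y(\tau+2)\ge\tfrac34-\tfrac54\exp(-2)>\tfrac12,
\]
a contradiction.

Let $m_0=\min_{Z(\tau)}|p_x|>0$. The function $p_x$ is uniformly continuous on the compact set $D(\tau)\cap(Z(\tau)+\B)$. Choose $\epsilon\in(0,1]$ such that
\begin{equation}
\label{eq:close}
|p_x(\xi)-p_x(\proj_{Z(\tau)}\xi)|<m_0\qquad\text{for }\xi\in D(\tau)\cap(Z(\tau)+\epsilon\B).
\end{equation}
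Apply the feedback law of Lemma~\ref{lem:aim} to the lifted system, and let $\Xi(b)$ be the state at time $\tau$ under $w_b$. The map $\Xi$ is continuous, and its image $X$ lies in the set in~\eqref{eq:close}. The $x$-equation does not involve the control, so $\varphi=p_x|_X$ takes values in $\Sp^2$ and satisfies $\varphi\circ\Xi=\Phi_k$.

By~\eqref{eq:close}, the straight homotopy from $\varphi$ to $p_x\circ\proj_{Z(\tau)}$ avoids zero. Contracting the convex set $Z(\tau)$ then deforms the latter map into a constant, still avoiding zero. After normalization, this shows that $\varphi$ is null-homotopic in $\Sp^2$. Lemma~\ref{lem:top} gives $N\ge2k+1>T/\pi-2$.

\paragraph*{S3: Part (b).}
Take the feedback law from S1 of Appendix~\ref{app:lift}. Under this law, the read-out of every lifted solution from $\hat\xi$ satisfies the constraints. Let $\Xi(b)$ be the lifted state at time $\tau$ under $w_b$, and let $X$ be the image of $\Xi$. Since $\chi=0$ on $[0,\tau]$, the map $\varphi=p(\tau,\cdot)|_X$ satisfies $\varphi\circ\Xi=\Phi_k$.

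After time $\tau$, every $w_b$ vanishes. The closed-loop flow with $w=0$, followed by the read-out, is therefore a well-defined continuous map $X\times[\tau,T]\to\Sp^2$. It starts at $\varphi$ and ends in $F(T)$, which omits $-e$. Thus $\varphi$ is null-homotopic, and Lemma~\ref{lem:top} gives $N\ge2k+1>T/(2\pi)$. \qed

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

Given a certificate, take the feedback law from S1 of Appendix~\ref{app:lift} and evaluate it at $(x,|x|^2)$. This is a Lipschitz state feedback that solves the problem. We prove the converse in two steps. The first is a standard construction of a smooth barrier function; compare~\cite{Lin1996,Prajna2005}.

\paragraph*{S1: A barrier function.}
Let $\mu$ solve the problem. Composing it with the projection onto $\hat x+MT\B$ makes it globally Lipschitz in $x$, without changing the trajectories from $\hat x$. Next, extend $\mu$ in time by a constant in $U$ and mollify it in $t$. The Lipschitz bound and a finite net of the ball show that the error tends to zero in $L^1([0,T];L^\infty_x)$. By Gronwall's inequality, we may therefore assume that the closed-loop field $\bar g(t,x,\omega)$ is Lipschitz in $(t,x)$, with some constant $\bar L$. Extend it to $[0,T+1]$ by freezing it at time $T$.

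Let $R(t)$ be the closure of its reachable set from $\hat x$, and put
\[
J_0(t,x)=\min\big\{1,\ \exp(-\bar Lt)\dist(x,R(t))\big\}.
\]
This function is globally Lipschitz, because $R$ is bounded and Lipschitz in the Hausdorff distance. It does not increase along closed-loop solutions, as one sees by applying the same disturbance from a nearest point of $R(t)$. Hence $\partial_tJ_0+\tr{\nabla J_0}\bar g\le0$ for all $\omega$ at every point of differentiability.

Mollify $J_0$ at scale $\sigma<1$, using only later times, to obtain a smooth function $J_\sigma$ on $[0,T]\times\R^{n_x}$. For some $C>0$ independent of $\sigma$,
\[
|J_\sigma-J_0|\le C\sigma,\qquad\partial_tJ_\sigma+\tr{\nabla J_\sigma}\bar g\le C\sigma.
\]
Put $J=J_\sigma-C\sigma(t+2)$. Then $J$ has a bounded Hessian in $x$, it does not increase along closed-loop solutions, and $J(0,\hat x)<0$. Moreover, $J<0$ implies $J_0<C\sigma(T+3)$. For small $\sigma$, the inequality $J(t,x)<0$ therefore implies $x\in F(t)$.

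\paragraph*{S2: The convex tube.}
Choose $\epsilon>0$ such that $|x|^2+\epsilon J(t,x)$ is convex in $x$ for every $t$. For $a>0$, put
\[
\Psi(t,x,z)=\exp\big(|x|^2-z+\epsilon J(t,x)\big)+a\exp(-4Mt)\big(1+|x|^2+z^2\big)-1,
\]
and let $Z(t)=\{(x,z)\mid\Psi(t,x,z)\le0\}$. Take $a$ so small that $\Psi(0,\hat\xi)<0$.

The quantity $|x|^2-z$ is conserved by~\eqref{eq:parab}. The first term of $\Psi$ therefore does not increase under the feedback law $\mu(t,x)$. The second term has a strictly negative derivative, because
\[
\frac{d}{dt}\big(1+|x|^2+z^2\big)\le2M|x|+4M|x||z|\le3M\big(1+|x|^2+z^2\big).
\]
Thus $Z$ is a RFIT, and $\min\Psi(t,\cdot)<0$ for every $t$. Since $\Psi$ is smooth and strongly convex in $(x,z)$, the cross-sections are compact, convex, smooth and positively curved. On the paraboloid, $\Psi\le0$ implies $J<0$, and hence $x\in F(t)$. So $Z$ is a convex certificate.

Finally, let $c$ be a unit vector, and let $\xi$ be the unique maximizer of $\tr c\xi$ over $Z(t)$. At this point $\nabla\Psi=|\nabla\Psi|\,c$, and the implicit function theorem gives $\dot V[Z(t)](c)=-\partial_t\Psi/|\nabla\Psi|$. Write $\tilde g$ for the right-hand side of~\eqref{eq:parab}. The strict decrease of $\Psi$ yields
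\[
\dot V[Z(t)](c)>\max_{\omega\in W}\tr c\tilde g\big(t,\xi,\mu(t,x),\omega\big)\ge\min_{\nu\in U}\max_{\omega\in W}\tr c\tilde g(t,\xi,\nu,\omega),
\]
which is~\eqref{eq:DI} with strict inequality. \qed

\end{document}
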